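# DIVERSITY FROM A GENERATING POLYNOMIAL: ALGORITHMS AND QUERY LOWER BOUNDS FOR UNBOUNDED $k$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diverse rank aggregation asks for $k$ optimal or near-optimal consensus rankings that are far apart. Under the Spearman footrule, the known factor-2 algorithm for *min dispersion* takes time $d^{O(k)}$ on $d$ candidates. It needs the instance only to evaluate a polynomial whose monomials are the feasible rankings. We determine what such evaluations can achieve in polynomial time when $k$ is part of the input.

For every $r\ge 2^{64\sqrt{\log k}}$, we give a randomized factor-$r$ algorithm with running time $N^{O(1+\log k/\log r)}$, where $N$ bounds the input size, $k$, and the largest distance. This gives a polynomial-time factor $O_\epsilon(k^\epsilon)$ for every fixed $\epsilon>0$. The algorithm applies to $(1+\alpha)$-approximate footrule medians for all $\alpha\ge0$, to perfect matchings in general graphs, and to common bases of two matroids represented by integer matrices.

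The exponent is optimal up to a constant factor for algorithms that only evaluate the polynomial. If $r\ge2$, $k\ge r^{32}$, and $r,\log k\le d^{1/50}$, then factor $r$ requires $d^{\Omega(\log k/\log r)}$ bits of queries, even with positive coefficients and exact answers. Hence no such algorithm attains factor $k^{o(1)}$ in polynomial time. We also show that improving the known guarantees for diameter and, for fixed even $k$, sum dispersion requires exponentially many bits of queries. The lower bounds are unconditional, but concern oracle access only.

## 1 INTRODUCTION

A collection of rankings may have many consensus rankings of equal or nearly equal quality. A list of well-separated ones shows a decision maker which choices the data leave open. Three measures of separation are standard. The *diameter* is the largest distance between two feasible solutions. For a list of $k$ solutions, *sum dispersion* adds up the pairwise distances, and *min dispersion* takes the smallest of them. Only min dispersion excludes near-duplicates from a long list.

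Anonymous (2027) studies these objectives under the Spearman footrule. For rankings whose cost is within a factor $1+\alpha$ of optimal, that work attains half of the optimal diameter and a $1-1/k$ fraction of the optimal sum dispersion in polynomial time. It also attains half of the optimal min dispersion, with a factor $d^{O(k)}$ in the running time. When $k$ is part of the input, its polynomial-time result for min dispersion covers exact medians and bounds only the *expected* distance of each pair. The paper asks for a polynomial-time guarantee on the realized min dispersion, for a faster algebraic farthest-point oracle, and whether its guarantees for approximate medians are tight.

Its algorithms for approximate medians share one tool. A determinant yields a polynomial with one monomial for each feasible ranking, and evaluating this polynomial allows an exact search under several additive constraints. Pfaffians, the matrix-tree theorem, and the Cauchy–Binet formula give such polynomials for many other problems. When its coefficients are positive, such a polynomial also supports exact weighted counting and sampling.

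We therefore ask how well min dispersion can be approximated from a generating polynomial when $k$ is unbounded. The answer is that polynomial time suffices for every factor $k^\epsilon$, and for no factor $k^{o(1)}$.

**Our contributions.** An algorithm has *factor $r$* if its output has min dispersion at least $1/r$ times the optimum.

*An algorithm for arbitrary $k$.* For $r\ge2^{64\sqrt{\log k}}$ we obtain factor $r$ in time $N^{O(1+\log k/\log r)}$ (Theorem 3.1). This gives a polynomial-time guarantee on the realized min dispersion of exact and approximate footrule medians, with no violation of the cost budget (Corollary 3.2). The earlier oracle tracks the distances to all selected solutions at once. We instead cancel from the polynomial every solution that is close to a selected one. Each term of the cancellation tracks only $O(1+\log k/\log r)$ quantities.

*A matching lower bound.* For $r\ge2$, $k\ge r^{32}$, and $r,\log k\le d^{1/50}$, every factor-$r$ algorithm that only evaluates the polynomial needs $d^{\Omega(\log k/\log r)}$ bits of queries (Theorem 4.1). The complexity is therefore $d^{\Theta(\log k/\log r)}$ whenever $k\le d$ and $2^{64\sqrt{\log k}}\le r\le k^{1/50}$. Even time $g(k)\,d^{O(1)}$, for an arbitrary function $g$, does not give a constant factor (Corollary 4.2). The main step is a maximum principle showing that, for any short list of queries, a random solution is indistinguishable from an integer combination of highly structured ones.

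*Diameter and sum dispersion.* In the same model, the fractions $1/2$ for diameter and $1-1/k$ for sum dispersion with fixed even $k$ cannot be improved at subexponential cost (Theorem 5.1).

The hard families in our lower bounds consist of rankings, but they are not presented as rank aggregation instances. The bounds limit the algebraic method. They do not exclude better algorithms that inspect the input rankings or the assignment graph. Appendix A discusses further related work and the origins of our techniques.

## 2 PRELIMINARIES

We write $[d]=\{1,\dots,d\}$ and $\mathcal S_d$ for the rankings of $d$ candidates. Logarithms have base 2.

**Distance metric.** Solutions form a nonempty set $X\subseteq\Sigma^d$ over a finite alphabet $\Sigma$. Their distance is $D(x,y)=\sum_i w_i(x_i,y_i)$, where each $w_i$ is a given integer-valued metric on $\Sigma$. Let $W$ be an integer upper bound on $D$, and put $D(x,T)=\min_{c\in T}D(x,c)$. The Spearman footrule is the case $\Sigma=[d]$ and $w_i(p,p')=|p-p'|$.

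For $k\ge2$, let $\mathtt{OPT}_{\min}$ and $\mathtt{OPT}_{\rm sum}$ be the largest min dispersion and sum dispersion of a list of $k$ members of $X$. Repetitions are allowed.

**Definition 2.1** (Generating polynomial). Write $Y^x=\prod_iY_{i,x_i}$. A *generating polynomial* of $X$ is a polynomial $P(Y)=\sum_{x\in X}a_xY^x$ with nonzero integer coefficients.

The coefficients need not be known. If they have at most $b$ bits, we put $N=d+|\Sigma|+W+k+b$.

**Definition 2.2** (Evaluation oracle). A *query* is an integer matrix $Y$, and its answer is $P(Y)$. Its *cost* is its bit length $\sum_{i,a}\big(1+\lceil\log(1+|Y_{i,a}|)\rceil\big)$. The *query cost* of an algorithm is the worst-case total cost of its queries.

**Rank aggregation and other examples.** Let $S$ be a multiset of $n$ rankings, and put $c_{i,p}=\sum_{\pi\in S}|p-\pi(i)|$. A ranking $\sigma$ has aggregation cost $\sum_ic_{i,\sigma(i)}$. Let $C^\star$ be the minimum cost, and let $\mathcal A_\alpha$ contain the rankings of cost at most $(1+\alpha)C^\star$. Adding the coefficients of $t^j$ for $j\le(1+\alpha)C^\star$ in $\det(Y_{i,p}t^{c_{i,p}})$ gives $\sum_{\sigma\in\mathcal A_\alpha}\operatorname{sgn}(\sigma)Y^\sigma$. The degree in $t$ is at most $nd^2$, so interpolation evaluates this sum in polynomial time.

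For a family of sets, take $\Sigma=\{0,1\}$. A multilinear polynomial $p$ with one monomial per set gives
$$P(Y)=\Big(\prod_eY_{e,0}\Big)\,p\big((Y_{e,1}/Y_{e,0})_e\big).$$
Zero denominators are handled by adding a common variable to all $Y_{e,0}$ and interpolating. For perfect matchings, $p$ is the Pfaffian of the Tutte matrix. For common bases of two matroids of equal rank, represented by integer matrices $A,B$ of full row rank, it is $\det(A\operatorname{diag}(y)B^{\mathsf T})$.

**Tests.** A *statistic of range $L$* is a function $\ell(x)=\sum_i\ell_i(x_i)$ with nonnegative integer terms and values at most $L$. A *test of order $t$* is a function $\psi(\ell_1(x),\dots,\ell_t(x))$ of $t$ statistics, where $\psi$ takes values in $\{-1,0,1\}$ and is computable in time $\operatorname{poly}(N)$. The next lemma extends the usual interpolation argument to sums of tests. It is proved in Appendix B.

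**Lemma 2.3** (Filtered search). *Let $f$ be a sum of $M$ tests of order at most $t$, with statistics of range $L$. There is a randomized oracle algorithm, running in time $(L+1)^{O(t)}\operatorname{poly}(N,M)$, that either fails or returns some $x\in X$ with $f(x)\neq0$. If such an $x$ exists, it fails with probability at most $1/2$.*

## 3 APPROXIMATION ALGORITHM FOR MAX-MIN DIVERSITY

Our algorithmic result is the following.

**Theorem 3.1.** *There is a randomized algorithm that, given an evaluation oracle for $X$, an integer $k\ge2$, a number $r\ge2^{64\sqrt{\log k}}$, and $0<\zeta<1/2$, returns $k$ members of $X$. With probability at least $1-\zeta$, their min dispersion is at least $\mathtt{OPT}_{\min}/r$. The running time is $N^{O(1+\log k/\log r)}\log(1/\zeta)$.*

Taking $r=\max\{k^\epsilon,2^{64\sqrt{\log k}}\}$ in the examples of Section 2 gives the next statement.

**Corollary 3.2.** *For every fixed $\epsilon>0$, min dispersion has a randomized factor-$O_\epsilon(k^\epsilon)$ algorithm, running in time polynomial in $k$ and the input size, for each of the following families:*

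1. *$\mathcal A_\alpha$ under the Spearman footrule, with $\alpha\ge0$ part of the input;*
2. *the perfect matchings of a graph, under Hamming distance;*
3. *the common bases of two matroids represented by integer matrices, under Hamming distance.*

**Algorithm description.** We use farthest-first traversal (Ravi et al., 1994). To find a solution far from the current list $T$, we apply Lemma 2.3 to a *filter*, a function that vanishes near $T$ and equals 1 far from $T$. The vanishing must be exact, because exponentially many solutions may lie near $T$ and any survivor could be returned.

**Lemma 3.3** (Filter). *Let $q\ge16$ be a power of two with $q\le N^{O(1)}$, and let $s$ be an integer with $k\le q^s$ and $2^s\le q$. Let $T\subseteq\Sigma^d$ have between 1 and $k$ elements, and let $0\le\rho\le W$ be an integer. A randomized polynomial-time procedure reports failure with probability at most $1/8$, and otherwise constructs a function $f$ such that*
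$$f(x)=0\ \text{ if }D(x,T)\le\rho,\qquad f(x)=1\ \text{ if }D(x,T)>q^{12}\rho .$$
*The function $f$ is a sum of at most $k^2+1$ tests of order at most $6s+2$, with statistics of range $q^3W$.*

We first cover the neighborhood of $T$ by larger balls, each of which meets at most $q^2$ earlier ones. We then subtract every point once, in the first ball containing it. A direct check that a ball is the first one would need $q^2$ distances. Near $T$, however, $O(s)$ random combinations of these distances determine all of them approximately. Since the radii are random, only $O(s)$ comparisons are then too close to call, and these are made exactly.

**Algorithm 1** FILTERED-FARTHEST-FIRST$(P,k,r)$

```
1: r ← min{r, k^64}
2: q ← largest power of two with 2q^12 ≤ r;   s ← ⌈log k / log q⌉
3: T ← a list containing one member of X
4: while T has fewer than k entries do
5:     for ρ = 0, ..., W do
6:         build the filter for T and ρ, and run filtered search
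7:     append the solution found that is farthest from T
       (repeat an entry of T if none was found)
8: return T
```

Appendix B contains the construction of the filter and the analysis of the algorithm.

## 4 LOWER BOUND FOR MAX-MIN DIVERSITY

We next show that the exponent in Theorem 3.1 cannot be improved by more than a constant factor. Algorithms may be adaptive and may use unlimited computation between queries.

**Theorem 4.1.** *There are constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $r\ge2$, $k\ge r^{32}$, and $r,\log k\le d^{1/50}$. Suppose a randomized algorithm, given only an evaluation oracle for a family $X\subseteq\mathcal S_d$, attains factor $r$ for footrule min dispersion with probability at least $2/3$. Then its query cost is at least*
$$d^{\,c\log k/\log r}.$$
*This holds even if all coefficients are promised to be positive and to have at most $2d+2$ bits.*

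**Corollary 4.2.** *Consider families of rankings with $(2d+2)$-bit coefficients, given by an evaluation oracle.*

1. *If $d\ge d_0$, $k\le d$, and $2^{64\sqrt{\log k}}\le r\le k^{1/50}$, the optimal query cost of factor $r$ is $d^{\Theta(\log k/\log r)}$.*
2. *For no function $g$ does query cost $g(k)\,d^{O(1)}$ suffice for factor $k^{o(1)}$.*

The first part combines Theorems 3.1 and 4.1. For the second, fix $k$ so large that $k\ge r^{32}$ and $c\log k/\log r$ exceeds the exponent of $d$, and then let $d$ grow.

**Description of the hard instance.** Disjoint adjacent swaps encode binary strings as rankings. The family $X$ has two parts. The *visible* part $V$ contains every string close to one of fewer than $k$ piecewise constant patterns. Any $k$ visible strings include a close pair. The *hidden* part consists of $k$ random strings, which are pairwise far apart.

We show that, on any cheap list of queries, the monomial of a typical string agrees with an integer combination of visible monomials. The hidden strings then act as a small shift of the visible coefficients, which random noise conceals (Appendix C).

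To find these combinations, we round the uniform distribution to a pattern, one block of coordinates at a time. If queries imposed a few linear constraints, we could always move in their common kernel. Queries are nonlinear, so we use a different source of freedom. Among sufficiently many strings, the left halves satisfy a linear relation, and this relation persists when any right half is attached. Concentration of measure turns that fact into a maximum principle, which drives the rounding (Appendix D).

## 5 LOWER BOUNDS FOR DIAMETER AND SUM DISPERSION

The diameter and sum-dispersion algorithms of Anonymous (2027, Theorems J.1 and 5.4) only maximize statistics over the feasible family. They can therefore be run with an evaluation oracle. In this model, their guarantees are optimal for every fixed even $k$.

**Theorem 5.1.** *Fix an even $k\ge2$ and $\epsilon>0$. Suppose a randomized algorithm, given only an evaluation oracle for $X\subseteq\mathcal S_d$, finds $k$ members of $X$ with footrule sum dispersion at least $(1-1/k+\epsilon)\mathtt{OPT}_{\rm sum}$ with probability at least $2/3$. Then its query cost is $2^{\Omega(d)}$, even under the promise of Theorem 4.1.*

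The case $k=2$ shows that $1/2$ is optimal for diameter. The proof, in Appendix E, hides a perfectly balanced list among random strings.

## 6 CONCLUSION

With a generating polynomial, sum dispersion becomes easier to approximate as $k$ grows, whereas min dispersion becomes harder. In polynomial time, min dispersion admits every factor $k^\epsilon$, and evaluation alone gives no factor $k^{o(1)}$. A polynomial-time constant-factor algorithm for diverse rank aggregation must therefore use structure beyond the values of a generating polynomial. Our upper bound covers $r\ge2^{64\sqrt{\log k}}$, and we do not determine the exact exponent for smaller factors. We have not optimized the constants.

## REFERENCES

N. Alon and A. Graur. Efficient splitting of necklaces. ICALP, 2021.

Anonymous. Beyond a single consensus: Algorithms for diverse rank aggregation. Submission to ICLR, 2027.

P. Ashok, S. Chatterjee, S. Nandi, S. Saurabh, and P. Tiwari. From one solution to many: An oracle-based FPT framework for diverse solutions under generalized diversity measures. arXiv:2608.13033, 2026.

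B. Awerbuch and D. Peleg. Sparse partitions. FOCS, 1990.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34, 2005.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

H. Edelsbrunner. The union of balls and its dual shape. *Discrete & Computational Geometry*, 13, 1995.

E. Eiben, T. Koana, and M. Wahlström. Determinantal sieving. SODA, 2024.

J. Gao, M. Goswami, Karthik C. S., M.-T. Tsai, S.-Y. Tsai, and H.-T. Yang. Obtaining approximately optimal and diverse solutions via dispersion. LATIN, 2022.

X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, and M. Tancer. Simplifying inclusion–exclusion formulas. *Combinatorics, Probability and Computing*, 24, 2015.

M. Goswami, V. Livanos, P. Manurangsi, A. Merino, G. Park, and A. Srinivasan. The power of sampling for finding far-apart bases in matroids. arXiv:2611.27934, 2026.

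T. Hanaka, M. Kiyomi, Y. Kobayashi, Y. Kobayashi, K. Kurita, and Y. Otachi. A framework to design approximation algorithms for finding diverse solutions in combinatorial problems. AAAI, 2023.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42, 1994.

## A OTHER RELATED WORK

The closest results are Theorems 4.2 and 5.5 of Anonymous (2027), which give factor 2 with running time exponential in $k$. General approximation frameworks for sum dispersion were developed by Gao et al. (2022) and Hanaka et al. (2023). Eiben et al. (2024) obtain diverse collections from generating polynomials, in time exponential in $k$ and the target distance. Ashok et al. (2026) give another oracle-based parameterized framework, and Goswami et al. (2026) study far-apart bases of a single matroid. Exact-weight search with determinants goes back at least to Mulmuley et al. (1987).

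Our filter is related to short inclusion–exclusion formulas (Edelsbrunner, 1995; Goaoc et al., 2015). It uses region growing (Awerbuch & Peleg, 1990) and random radii (Calinescu et al., 2005). The rounding in our lower bound follows the outline of Beck & Fiala (1981) and the repeated halving used for consensus splitting by Alon & Graur (2021). Those arguments preserve linear functions, and Lemma D.1 replaces that step. Concealing a small shift with two-sided exponential noise is borrowed from differential privacy (Dwork et al., 2006).

## B ANALYSIS OF THE MAX-MIN APPROXIMATION ALGORITHM

*Proof of Lemma 2.3.* Let $P_f(Y)=\sum_{x\in X}a_xf(x)Y^x$. Consider one test $\psi(\ell_1,\dots,\ell_t)$, with $\ell_j(x)=\sum_i\ell_{j,i}(x_i)$. In $P$, replace $Y_{i,a}$ by $Y_{i,a}\prod_jz_j^{\ell_{j,i}(a)}$. The coefficient of $z^v$ is then the sum of $a_xY^x$ over the solutions whose vector of statistics is $v$. Interpolation on $\{0,\dots,L\}^t$ recovers all these coefficients. Multiplying them by $\psi(v)$, and summing over $v$ and over the tests, evaluates $P_f(Y)$.

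The polynomial $P_f$ is nonzero exactly when $f$ is nonzero somewhere on $X$. Draw the entries of $Y$ independently and uniformly from $[2d]$, and fail if $P_f(Y)=0$. A nonzero polynomial of degree $d$ vanishes at this point with probability at most $1/2$, by the Schwartz–Zippel lemma.

Suppose $P_f(Y)\ne0$. Since $P_f$ is linear in the first row of $Y$, we can zero all but one entry of that row and keep the value nonzero. Repeat for each row. The surviving entries specify a string $x\in X$ with $f(x)\ne0$. This takes at most $d|\Sigma|$ further evaluations of $P_f$. ∎

*Proof of Lemma 3.3.* For $\rho=0$, take $f(x)=1-\sum_{c\in T}\mathbf 1[D(x,c)=0]$. Assume from now on that $\rho\ge1$.

**Choosing landmarks.** Put $J=\log q$ and $R_j=32^jq^7\rho$ for $0\le j\le J$. Let $n(c,R)$ count the members of $T$ within distance $R$ of $c$. For $c\in T$ we have $n(c,R_0)\ge1$ and $n(c,R_J)\le k\le2^{sJ}$. Hence some $j<J$ satisfies
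$$n(c,R_{j+1})\le2^s\,n(c,R_j).\tag{1}$$
Fix such a $j$, call it the *level* of $c$, and write $R(c)=R_j$.

At each level $j$, choose a maximal subset of the points of that level with pairwise distances greater than $2R_j$. Call the chosen points *landmarks*, and order them by nonincreasing level. For a landmark $v$, let $\Gamma(v)$ be the set of earlier landmarks $u$ with $D(u,v)\le8R(u)$.

We claim that $|\Gamma(v)|\le q^2$. Let $U$ be the set of its members at some level $j$, and let $u\in U$ minimize $n(u,R_j)$. The balls of radius $R_j$ about the members of $U$ are disjoint, and all lie within distance $17R_j$ of $u$. By (1),
$$|U|\,n(u,R_j)\le n(u,R_{j+1})\le2^sn(u,R_j).$$
Summing over levels gives $|\Gamma(v)|\le J2^s\le q^2$.

**Disjoint cells.** Independently give each landmark $v$ a uniformly random integer radius $\lambda_v\in[3R(v),4R(v)]$. All radii are at most $4R_{J-1}<q^{12}\rho$. By maximality, every $c\in T$ is within $2R(v)$ of some landmark $v$. The balls with these radii therefore cover every $x$ with $D(x,T)\le\rho$. Define
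$$g_v(x)=\mathbf 1[D(x,v)\le\lambda_v]\prod_{u\in\Gamma(v)}\mathbf 1[D(x,u)>\lambda_u].$$
If the ball of an earlier landmark $u$ meets that of $v$, then $u\in\Gamma(v)$. Thus $g_v(x)=1$ exactly when the ball of $v$ is the first to contain $x$. In particular,
$$\sum_vg_v(x)=1\qquad\text{whenever }D(x,T)\le\rho.\tag{2}$$

**Sketching the distances.** Put $t=3s+1$. Draw independent uniform $\omega_{u,i}\in[q]$, and set
$$\ell_{v,i}(x)=\sum_{u\in\Gamma(v)}\omega_{u,i}D(x,u),\qquad i\in[t].$$
Each $\ell_{v,i}$ is a statistic of range $q^3W$ and is $q^3$-Lipschitz with respect to $D$. Call a landmark $u$ *critical* for $c\in T$ if $|D(c,u)-\lambda_u|\le5q^3\rho$. We require two properties, for every landmark $v$ and all $c,c'\in T$:

- (a) If $|\ell_{v,i}(c)-\ell_{v,i}(c')|\le2q^3\rho$ for all $i$, then $|D(c,u)-D(c',u)|\le4q^3\rho$ for all $u\in\Gamma(v)$.
- (b) Fewer than $t$ members of $\Gamma(v)$ are critical for $c$.

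For (a), suppose some $u\in\Gamma(v)$ has $|D(c,u)-D(c',u)|>4q^3\rho$. Once the other coefficients are fixed, at most one value of $\omega_{u,i}$ gives $|\ell_{v,i}(c)-\ell_{v,i}(c')|\le2q^3\rho$. A union bound over $v,c,c'$ shows that (a) fails with probability at most $k^3q^{-t}\le1/q$.

For (b), fix $c$. Landmarks are critical for $c$ independently, each with probability at most $(10q^3\rho+1)/(q^7\rho)\le q^{-3}$. So (b) fails with probability at most $k^2(q^2)^tq^{-3t}\le1/q$.

Both properties can be checked in polynomial time. We report failure unless both hold, which happens with probability at most $2/q\le1/8$.

**The filter.** Let $\operatorname{dec}_v(x)$ be the first $c\in T$, if there is one, such that $|\ell_{v,i}(x)-\ell_{v,i}(c)|\le q^3\rho$ for all $i$. Define
$$g_{v,c}(x)=\mathbf 1[\operatorname{dec}_v(x)=c]\;\mathbf 1[D(x,v)\le\lambda_v]\prod_{\substack{u\in\Gamma(v)\\ \text{critical for }c}}\mathbf 1[D(x,u)>\lambda_u]\prod_{\substack{u\in\Gamma(v)\\ \text{not critical for }c}}\mathbf 1[D(c,u)>\lambda_u].$$
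The last product does not depend on $x$. By (b), $g_{v,c}$ is a test of order at most $t+1+(t-1)=6s+2$. Set $f=1-\sum_{v,c}g_{v,c}$.

If $D(x,T)>q^{12}\rho$, then $x$ lies in no landmark's ball, and $f(x)=1$.

Suppose instead that $D(x,c_0)\le\rho$ for some $c_0\in T$, and fix $v$. By the Lipschitz bound, $c_0$ satisfies the decoding condition, so $c=\operatorname{dec}_v(x)$ exists. The sketches of $c$ and $c_0$ differ by at most $2q^3\rho$. By (a),
$$|D(x,u)-D(c,u)|\le4q^3\rho+\rho\le5q^3\rho\qquad\text{for all }u\in\Gamma(v).$$
For every $u\in\Gamma(v)$ that is not critical for $c$, the values $D(x,u)$ and $D(c,u)$ therefore lie on the same side of $\lambda_u$. Hence $\sum_{c'}g_{v,c'}(x)=g_v(x)$, and (2) gives $f(x)=0$. ∎

*Proof of Theorem 3.1.* Line 1 of Algorithm 1 preserves $r\ge2^{64\sqrt{\log k}}$ and ensures $q\le k^6$. Since $\log r\ge64$,
$$\log q\ge\frac{\log r-13}{12}\ge\frac{\log r}{16}\ge4\sqrt{\log k}.$$
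Thus $q\ge16$ and $s\le1+\sqrt{\log k}/4\le\log q$, so Lemma 3.3 applies. Also $s\le1+16\log k/\log r$.

We obtain the first solution from Lemma 2.3 with $f=1$. Repeat this search, and each execution of line 6, $O(\log(k(W+1)/\zeta))$ times. With probability at least $1-\zeta$, the first search succeeds, and line 6 finds a solution whenever some $x\in X$ has $D(x,T)>q^{12}\rho$. If the first search fails, the algorithm reports failure, and this event is included in $\zeta$. Lemma 2.3 gives the running time.

Consider an iteration, and put $R(T)=\max_{x\in X}D(x,T)$. Since $|T|<k$, two entries of an optimal list have a common nearest member of $T$. The triangle inequality gives $R(T)\ge\mathtt{OPT}_{\min}/2$.

If $R(T)>0$, let $\rho\ge0$ be the largest integer with $q^{12}\rho<R(T)$. For this $\rho$, line 6 returns a solution whose distance from $T$ is at least
$$\rho+1\ge\frac{R(T)}{q^{12}}\ge\frac{\mathtt{OPT}_{\min}}{r}.$$
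If $R(T)=0$, then $\mathtt{OPT}_{\min}=0$. In either case, the new entry is at distance at least $\mathtt{OPT}_{\min}/r$ from all earlier entries. ∎

## C HIDING SOLUTIONS FROM AN EVALUATION ORACLE

Let $m=\lfloor d/2\rfloor$. For $x\in\{0,1\}^m$, obtain $\sigma_x$ from the identity ranking by swapping candidates $2i-1$ and $2i$ whenever $x_i=1$. The footrule distance between $\sigma_x$ and $\sigma_y$ is twice the Hamming distance $\Delta(x,y)$. We identify $x$ with $\sigma_x$ and measure distances by $\Delta$.

For a query $Y$, the monomial $Y^{\sigma_x}$ has the form $\prod_{i\le m}y_i(x_i)$. If $d$ is odd, we absorb the factor $Y_{d,d}$ into $y_1$. For a list of queries $Q=(Y_1,Y_2,\dots)$, define
$$\phi_Q(x)=\big(1,\;Y_1^{\sigma_x},\;Y_2^{\sigma_x},\;\dots\big).$$

**Lemma C.1** (Relations). *Let $Q$ have total cost at most $C\ge1$, and let $R$ be a positive integer with $R>3C\log(3R)$. For every $I\subseteq[m]$ and $u_1,\dots,u_R\in\{0,1\}^I$, there are $\varepsilon_1,\dots,\varepsilon_R\in\{-1,0,1\}$, at least two of them nonzero, such that*
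$$\sum_j\varepsilon_j\,\phi_Q(u_j,v)=0\qquad\text{for every }v\in\{0,1\}^{[m]\setminus I}.$$

*Proof.* The vector $\phi_Q(u,v)$ is the coordinatewise product of integer vectors $\phi'(u)$ and $\phi''(v)$, each with first coordinate 1. For a query of cost $C_i$, the corresponding coordinate of $\phi'(u)$ has absolute value at most $2^{C_i}$. There are at most $C$ queries. The subset sums of $\phi'(u_1),\dots,\phi'(u_R)$ therefore take at most
$$2^C(3R)^{C+1}\le(3R)^{3C}<2^R$$
values. Subtracting two equal sums gives a nontrivial relation $\sum_j\varepsilon_j\phi'(u_j)=0$. Its first coordinate says $\sum_j\varepsilon_j=0$, so at least two terms occur. Multiply the relation coordinatewise by $\phi''(v)$. ∎

**Definition C.2.** Let $V\subseteq\{0,1\}^m$ be nonempty. The *length* of a string $z$ with respect to $V$ and $Q$ is
$$\operatorname{len}_Q(z)=\min\Big\{\|c\|_1:\ c\in\mathbb Z^V,\ \phi_Q(z)=\sum_{x\in V}c_x\phi_Q(x)\Big\},$$
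or $\infty$ if there is no such $c$. The set $V$ is *$(C,\eta)$-masking* if, for every $Q$ of cost at most $C$, all but an $\eta$ fraction of the strings have length at most $2^m$.

Every string has length at least 1, and members of $V$ have length exactly 1.

**Lemma C.3** (Hiding). *Let $V$ be $(C,\eta)$-masking and let $k\le2^{m/4}$. Let $Z=(z_1,\dots,z_k)$ be a random list in which each $z_i$ is uniform on $\{0,1\}^m$. There is a random polynomial $P$ with the following properties as $m\to\infty$.*

1. *With probability $1-o(1)$, it generates $V\cup Z$, and its coefficients are positive and have at most $2d+2$ bits.*
2. *Any algorithm that queries $P$ at cost at most $C$ and outputs $k$ strings outputs some $z_i$ with probability at most $k\eta+o(1)$.*

*Proof.* For $x\in V$, let $a_x=2^{4m}+\xi_x$. The $\xi_x$ are independent of each other and of $Z$, and $\Pr[\xi_x=j]$ is proportional to $\exp(-|j|/2^{3m})$ for $j\in\mathbb Z$. Put
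$$P_0=\sum_{x\in V}a_xY^{\sigma_x},\qquad P=P_0+\sum_{i=1}^kY^{\sigma_{z_i}}.$$
Since $\Pr[|\xi_x|\ge2^{4m}]\le2\exp(-2^m)$, a union bound proves the first assertion.

For the second, fix the algorithm's coins. Extend it to all sequences of answers, stopping with an arbitrary output whenever its next action is undefined or would exceed cost $C$. A complete transcript $\tau$ consists of a query list $Q$ and its answers. It occurs exactly when the polynomial takes those values on $Q$. Let $p_0(\tau)$ be its probability with oracle $P_0$, and let $p_Z(\tau)$ be its probability with oracle $P$, conditional on $Z$.

Fix $\tau$, and suppose that every $z_i$ has $\operatorname{len}_Q(z_i)\le2^m$. Then there is $c\in\mathbb Z^V$, depending only on $Q$ and $Z$, such that $\|c\|_1\le k2^m$ and $P$ agrees on $Q$ with $\sum_{x\in V}(a_x+c_x)Y^{\sigma_x}$. Shifting by $c$ changes the probability of each coefficient vector by a factor of at most $\exp(\|c\|_1/2^{3m})$. Hence
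$$p_Z(\tau)\ge\exp(-k2^{-2m})\,p_0(\tau).$$

For fixed $\tau$, the supposition fails with probability at most $k\eta$ over $Z$. The output is determined by $\tau$, so it meets $Z$ with probability at most $k^22^{-m}$. Summing over transcripts, the algorithm misses $Z$ with probability at least
$$\sum_\tau p_0(\tau)\,(1-k\eta-k^22^{-m})\exp(-k2^{-2m})\ \ge\ 1-k\eta-o(1).\qquad∎$$

## D PROOF OF THE MAX-MIN LOWER BOUND

Throughout, $m$ is sufficiently large. The parameters $s\ge1$ and $K=2^\ell\ge8$ are integers with $s,K\le m^{1/40}$.

### D.1 The visible solutions

Partition $[m]$ into $s$ intervals of sizes as equal as possible, and call these blocks *open*. Perform $\ell$ rounds. In each round, split every open block into two halves, again as equal as possible. Each half is filled with zeros, filled with ones, or left open, and at most $s$ blocks may remain open. After the last round, fill the open blocks with zeros.

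A string obtainable in this way is a *pattern*. Each round offers at most $3^{2s}$ choices, so
$$\#\text{patterns}\le9^{s\ell}<K^{4s}.\tag{3}$$
Put $\theta=5m/K$, and let $V$ be the set of strings within distance $\theta$ of a pattern.

### D.2 A maximum principle

Fix a query list $Q$ of cost at most $C=m^{s/20}$. Define
$$h(x)=\min\{\theta,\log\operatorname{len}_Q(x)\},\qquad H(y)=\max_{x\in\{0,1\}^m}\big(h(x)-\Delta(x,y)\big).$$
Then $H\ge h\ge0$, and $H$ is 1-Lipschitz. Moreover, $H$ vanishes at every pattern, since $h=0$ within distance $\theta$ of the pattern and $h\le\theta$ elsewhere.

For $p\in[0,1]^m$, write $y\sim p$ if the bits of $y$ are independent with means $p_i$. Let $G(p)=\mathbb E_{y\sim p}H(y)$. A coordinatewise coupling gives
$$|G(p)-G(p')|\le\|p-p'\|_1.\tag{4}$$
The bounded-differences inequality (McDiarmid, 1989) gives, for either sign and all $t>0$,
$$\Pr_{y\sim p}\big[\pm(H(y)-G(p))\ge t\big]\le\exp(-2t^2/m).\tag{5}$$

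Put $\kappa=m/(2s\ell K)$.

**Lemma D.1** (Rounding step). *Suppose $p\in[0,1]^m$ is constant on each of $g\le2s$ disjoint blocks. For $u\in[0,1]^g$, let $p(u)$ equal $u_j$ on the $j$th block and agree with $p$ elsewhere. There is a $u^\star$ with fewer than $s$ coordinates in $[1/K,1-1/K]$ such that*
$$G(p(u^\star))\ge G(p)-2s\kappa .$$

*Proof.* Abbreviate $G(p(u))$ to $G(u)$. Let $u^\star$ maximize $G(u)+\kappa\|u\|_2^2$ over $[0,1]^g$. The displayed bound holds because $0\le\|u\|_2^2\le2s$. Maximality also gives
$$G(u^\star+\delta)\le G(u^\star)-2\kappa\langle u^\star,\delta\rangle-\kappa\|\delta\|_2^2\qquad\text{whenever }u^\star+\delta\in[0,1]^g.\tag{6}$$
Suppose, for a contradiction, that $s$ coordinates of $u^\star$ lie in $[1/K,1-1/K]$.

**A grid of perturbations.** Put $\gamma=m^{-1/8}$ and $R=\lfloor m^{s/10}\rfloor$. The interval $[0,1/K]$ contains at least $1/(K\gamma)\ge m^{1/10}$ multiples of $\gamma$. Choose distinct vectors $a_1,\dots,a_R$, supported on those $s$ coordinates, whose entries are such multiples. For $i\ne j$ we have $\|a_i-a_j\|_2\ge\gamma$. All the points $u^\star\pm a_i$ lie in $[0,1]^g$.

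Independently draw strings $v^i\sim p(u^\star+a_i)$ and $w^i\sim p(u^\star-a_i)$ for $i\in[R]$, and a uniformly random set $I\subseteq[m]$. Let $y^{ij}$ agree with $v^i$ on $I$ and with $w^j$ outside $I$. Averaging over $I$ as well, for each fixed $i,j$,
$$y^{ij}\sim p\big(u^\star+(a_i-a_j)/2\big).$$
Take $t=m^{0.55}$. Since $2R^2\exp(-2m^{0.1})<1$, inequality (5) and a union bound provide an outcome with
$$\big|H(y^{ij})-G\big(u^\star+(a_i-a_j)/2\big)\big|\le t\qquad\text{for all }i,j\in[R].\tag{7}$$
Fix this outcome.

**Exchanging halves.** For each $j$, let $x^j$ attain the maximum defining $H(y^{jj})$. Let $\mu_j$ and $\nu_j$ count the disagreements of $x^j$ and $y^{jj}$ inside and outside $I$, respectively. Thus
$$H(y^{jj})=h(x^j)-\mu_j-\nu_j.$$
Let $x^{ij}$ agree with $x^i$ on $I$ and with $x^j$ outside $I$. Then $\Delta(x^{ij},y^{ij})=\mu_i+\nu_j$.

We have $R=\lfloor C^2\rfloor$ and $C\ge m^{1/20}$, so $R>3C\log(3R)$. Apply Lemma C.1 to the restrictions of $x^1,\dots,x^R$ to $I$, and let $J$ be the support of the resulting relation. Choose $j\in J$ to maximize
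$$\pi_j=\mu_j-\kappa\langle u^\star,a_j\rangle .$$

Attach the restriction of $x^j$ outside $I$ to this relation. It then expresses $\phi_Q(x^j)$ as a signed sum of the vectors $\phi_Q(x^{ij})$ with $i\in J\setminus\{j\}$. So one such $i$ satisfies $\operatorname{len}_Q(x^{ij})\ge\operatorname{len}_Q(x^j)/R$, also when the right side is infinite. For this $i$ we have $h(x^{ij})\ge h(x^j)-\log R$. Using (7),
$$H(y^{ij})\ \ge\ h(x^j)-\log R-\mu_i-\nu_j\ \ge\ G(u^\star)-t+\mu_j-\mu_i-\log R.$$
On the other hand, (6) and (7) give
$$H(y^{ij})\ \le\ G(u^\star)+t-\kappa\langle u^\star,a_i-a_j\rangle-\kappa\gamma^2/4.$$
Together these yield
$$\pi_i-\pi_j\ge\kappa\gamma^2/4-2t-\log R.$$
Since $s,\ell,K\le m^{1/40}$, we have $\kappa\gamma^2/4\ge m^{0.675}/8$, whereas $2t+\log R\le3m^{0.55}$. Hence $\pi_i>\pi_j$, contrary to the choice of $j$. ∎

**Lemma D.2.** *The set $V$ is $\big(m^{s/20},\exp(-2m/K^2)\big)$-masking.*

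*Proof.* Fix $Q$ as above. We transform $p^0=(1/2,\dots,1/2)$ into a pattern, keeping the current vector constant on each open block.

In each round, split the open blocks and apply Lemma D.1 to their at most $2s$ halves. Fill a half with zeros if its new value is below $1/K$, and with ones if it is above $1-1/K$. Fewer than $s$ halves remain open. After $\ell$ rounds, fill the open blocks with zeros. The result is a pattern, so $G$ vanishes there.

Three kinds of steps can decrease $G$:

- The applications of Lemma D.1 lose at most $2s\kappa\ell=m/K$ in total.
- Each coordinate is filled at most once during the rounds, and then moves by at most $1/K$. By (4), this loses at most $m/K$.
- The final open blocks contain at most $s\lceil m/(sK)\rceil\le2m/K$ coordinates. Filling them loses at most $2m/K$.

Thus $G(p^0)\le4m/K$. By (5), a uniform string $z$ has $H(z)<5m/K=\theta$, except with probability $\exp(-2m/K^2)$. For such a string, $h(z)<\theta$, and therefore $\operatorname{len}_Q(z)<2^\theta\le2^m$. ∎

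### D.3 Completing the proof

*Proof of Theorem 4.1.* Let $K$ be the power of two with $40r<K\le80r$, and put $s=\lfloor\log k/(4\log K)\rfloor$. Since $\log K\le8\log r$ and $k\ge r^{32}$,
$$s\ge1\qquad\text{and}\qquad s\ge\frac{\log k}{64\log r}.$$
The assumptions $r,\log k\le d^{1/50}$ give $s,K\le m^{1/40}$ for large $d$.

By (3), there are fewer than $k$ patterns. In any list of $k$ members of $V$, two are therefore within $\theta$ of the same pattern. The min dispersion of the list is at most $10m/K<m/(4r)$.

Let $Z$ consist of $k$ independent uniform strings. By Hoeffding's inequality, all their pairwise distances are at least $m/4$, except with probability $k^2e^{-m/8}=o(1)$. When this holds, any factor-$r$ solution for $X=V\cup Z$ must contain a member of $Z$.

Apply Lemmas D.2 and C.3, noting that $k\exp(-2m/K^2)=o(1)$. An algorithm of query cost at most $m^{s/20}$ outputs a member of $Z$ with probability $o(1)$, while the instance satisfies the coefficient promise with probability $1-o(1)$. These estimates are uniform over the allowed $k$ and $r$. Such an algorithm therefore cannot succeed with probability $2/3$ on every promised instance. Finally, $m^{s/20}\ge d^{\,c\log k/\log r}$ for an absolute constant $c>0$. ∎

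## E PROOF OF THE DIAMETER AND MAX-SUM LOWER BOUNDS

*Proof of Theorem 5.1.* We may assume $\epsilon\le1/2$. Put $\delta=\epsilon/2$ and $M=\lfloor e^{\delta^2m/2}\rfloor$. Let $V=\{v_1,\dots,v_M\}$ consist of independent uniform strings. Except with probability $M^2e^{-2\delta^2m}=o(1)$, all distances in $V$ are at most $(1/2+\delta)m$.

**The visible set is masking.** Put $C=\lfloor M^{1/4}\rfloor$, $R=\lfloor M^{1/2}\rfloor$, and $\eta=M^{-1/4}$. For large $m$, we have $R>3C\log(3R)$. Fix $Q$ of cost at most $C$. Call $z$ *expressible at time $j$* if $\phi_Q(z)$ is a signed sum of at most $R$ of the vectors $\phi_Q(v_1),\dots,\phi_Q(v_j)$. Call $v_j$ *new* if it is not expressible at time $j-1$.

Fewer than $R$ samples are new. Otherwise, Lemma C.1 with $I=[m]$ gives a relation among $R$ new samples, and the latest sample occurring in it is not new.

The fraction of inexpressible strings never increases. While it exceeds $\eta$, the next sample is new with conditional probability at least $\eta$. It therefore exceeds $\eta$ at time $M$ with probability at most
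$$\Pr[\operatorname{Bin}(M,\eta)<R]\le\exp(-M^{3/4}/8).$$
A matrix entry of cost $j$ has at most $2^j$ possible values, so there are at most $4^C$ query lists of cost at most $C$. Take a union bound over them and use $R\le2^m$. With probability $1-o(1)$, the set $V$ is $(C,\eta)$-masking. Fix a masking set $V$ that also satisfies the distance bound.

**The hidden list.** Independently for each coordinate, give the bit 1 to a uniformly random half of $z_1,\dots,z_k$ and the bit 0 to the other half. Each $z_i$ is uniform, and the list $Z$ has sum dispersion exactly $mk^2/4$. Any $k$ members of $V$ have sum dispersion at most
$$\binom k2\Big(\frac12+\delta\Big)m=\Big(1-\frac1k\Big)(1+\epsilon)\frac{mk^2}4<\Big(1-\frac1k+\epsilon\Big)\frac{mk^2}4.$$
A successful output for $V\cup Z$ must thus contain a member of $Z$. By Lemma C.3, an algorithm of query cost at most $C=2^{\Omega(d)}$ finds one with probability $o(1)$. ∎
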